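\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Spectral Initialization Guarantees\\ for Phase Retrieval with Sparse and Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

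\begin{document}
\maketitle

\begin{abstract}
Compressive phase retrieval asks for a structured signal given a small number of noisy magnitudes. Liu, Ghosh, and Scarlett proved that maximizing a truncated quadratic form over the range of an $L$-Lipschitz generative model with $k$ inputs gives an accurate initial vector from roughly $k\log L$ Gaussian measurements. In this paper, we give a short and elementary proof of their theorem. After conditioning on the linear measurements of the signal, the noise and the truncation thresholds are constants. One Gaussian integral then shows that every retained measurement favors the signal over any fixed competitor, and a union bound finishes the proof. No population matrix, perturbation bound, or Bernstein-type inequality is needed. The argument also shows that the direction of the signal is estimated consistently at a fixed noise level. A variant handles adversarial noise with no entrywise bound. We also recover their guarantees for sparse priors and for amplitude-based loss minimization.
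\end{abstract}

\section{Introduction}

In real-valued phase retrieval, an unknown signal $\bx\in\bbR^n$ is observed through
\begin{equation}\label{eq:model}
y_i=|\langle\ba_i,\bx\rangle|+\eta_i,\qquad i=1,\dots,m,
\end{equation}
where the sensing vectors $\ba_i$ are known and the noise terms $\eta_i$ are not. Recovery with $m\ll n$ requires prior information, such as sparsity or membership in the range of a generative model~\cite{bora}. Most iterative methods with guarantees also require a good starting point. Since the work of Netrapalli \emph{et al.}~\cite{njs}, this has usually been obtained by maximizing a quadratic form built from the data.

The main theorem of Liu, Ghosh, and Scarlett~\cite[Theorem~2]{lgs} states that such a spectral initialization, constrained by a generative prior, succeeds with a near-optimal number of samples. Their quadratic form keeps only those $y_i$ that lie in a window computed from all of the noisy data. Its summands are therefore dependent, and they are discontinuous in the noise. Much of the original proof is spent on these two issues. In this paper, we give a proof in which neither has to be estimated.

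\subsection{Related Work}

The closest works concern (i) constrained spectral initialization, (ii) conditioning in unconstrained phase retrieval, and (iii) pairwise comparison and covering arguments.

\textbf{Constrained spectral initialization:} The matrix used in~\cite{lgs} comes from Zhang \emph{et al.}~\cite{zhang}. The proof in~\cite{lgs} traps the random window between two deterministic ones, introduces four auxiliary matrices, and computes their expectations. It then applies sub-Gaussian and sub-exponential concentration to the signal and noise parts separately, and compares truncated Gaussian moments over the two windows. Cai, Li, and You~\cite{cly} use a similar comparison of windows for sparse signals.

A more modular route is the perturbation theorem for generative principal component analysis in~\cite{gpca}, which gives a rate of order $\sqrt{(k\log L)/m}$. It also rests on a population matrix and a Bernstein-type inequality. Its phase retrieval example is noiseless with known $\|\bx\|_2$, so the two issues above are absent there. The work~\cite{mpr} allows noise and unknown link functions, but it studies an untruncated matrix, with an extra factor $\log m$ in the sample size and failure probability $O(1/m)$.

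\textbf{Conditioning in unconstrained phase retrieval:} The observations are independent of the components of the $\ba_i$ orthogonal to $\bx$. This well-known fact is our starting point. Chen, Fannjiang, and Liu~\cite[Proposition~3.3]{cfl} use it to handle a data-dependent selection of rows, and Lu and Li~\cite{luli} use it to derive exact asymptotics for spectral methods. Both works continue with random matrix theory, whereas we continue with a scalar integral.

\textbf{Pairwise comparison and covering:} Bounding the probability that one wrong candidate beats the truth, and then summing over candidates, is a classical method in channel coding. It is used for sparse linear models in~\cite{wainwright}, and with exact moment generating functions in, e.g.,~\cite{cg}. Our use of nets follows~\cite{bddw,bora,lgs}. For the amplitude-based loss, we use a small-ball estimate in the spirit of Eldar and Mendelson~\cite{em}, and we reproduce the chaining argument of Bora \emph{et al.}~\cite{bora}.

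\subsection{Contributions}

\begin{itemize}
\item We prove~\cite[Theorem~2]{lgs} from one scalar inequality (Lemma~\ref{lem:key}) and three short steps. The proof is Appendix~\ref{app:main}, and it uses only the textbook facts in Appendix~\ref{app:aux}. It gives an explicit dependence on the accuracy, and the noise level need not shrink for the error in direction to do so.
\item We show that changing two of the steps covers noise that depends arbitrarily on the sensing vectors, and removes the $\ell_\infty$ assumption on the noise.
\item We obtain the other two theorems of~\cite{lgs} as well. The sparse case has the same proof, and the guarantee for the amplitude-based loss follows from the same Gaussian integral.
\end{itemize}

\subsection{Notation}

The matrix $\bA\in\bbR^{m\times n}$ has rows $\ba_i^T$ and i.i.d.\ $\calN(0,1)$ entries, and $\bx$ is fixed. We write $\bar{\bx}=\bx/\|\bx\|_2$ and $\dist(\bw,\bx)=\min\{\|\bw-\bx\|_2,\|\bw+\bx\|_2\}$. The generative model $G:B_2^k(r)\to\bbR^n$ is $L$-Lipschitz, where $B_2^k(r)$ is the closed Euclidean ball of radius $r$ in $\bbR^k$. A $\delta$-net of a set $K$ is a subset of $K$ that comes within distance $\delta$ of each point of $K$, and $N(K,\delta)$ is the least size of one. In conditions $m=\Omega(\cdot)$, the implied constant is sufficiently large and logarithms are read as being at least $1$. A probability $1-e^{-\Omega(t)}$ is one that is at least $1-Ce^{-t/C}$ for a constant $C$.

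\section{Spectral Initializations with Generative Priors}\label{sec:gen}

We first recall the setting of~\cite{lgs}. For $R_{\min}>0$, let $\calD=\{\bz\in B_2^k(r):\|G(\bz)\|_2>R_{\min}\}$. On $\calD$, the map $\tilde G=G/\|G\|_2$ is Lipschitz with constant $\tilde L=L/R_{\min}$, because projection onto a ball is nonexpansive. The noise conditions are
\begin{align}
\|\bm\eta\|_2&\le c_0\sqrt m\,\|\bx\|_2,\label{eq:l2}\\
\|\bm\eta\|_\infty&\le c_1\|\bx\|_2.\label{eq:linf}
\end{align}
Given constants $u>l>1$, define
\begin{equation}\label{eq:V}
\lambda=\sqrt{\frac\pi2}\cdot\frac1m\sum_{i=1}^m y_i,\qquad
\bV=\frac1m\sum_{i=1}^m y_i\,\ba_i\ba_i^T\,\mathbf 1_{\{l\lambda<y_i<u\lambda\}}.
\end{equation}
With $K=\tilde G(\calD)$, the estimates of $\bar{\bx}$ and $\bx$ are
\begin{equation}\label{eq:est}
\hat{\bx}\in\arg\max_{\bw\in K}\bw^T\bV\bw,\qquad \bx^{(0)}=\lambda\hat{\bx}.
\end{equation}
Our bounds hold simultaneously for all $\hat{\bx}\in K$ with $\hat{\bx}^T\bV\hat{\bx}\ge\bar{\bx}^T\bV\bar{\bx}$, so it does not matter whether the maximum is attained.

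\begin{theorem}\label{thm:main}
Let $u>l>1+c_1$, and let $c_0>0$ be small enough that
\begin{equation}\label{eq:c0}
b:=l(1-3c_0)-c_1>1\qquad\text{and}\qquad l(1+3c_0)<u(1-3c_0).
\end{equation}
Suppose that $\bar{\bx}\in K$, and that $\bm\eta$ is deterministic or independent of $\bA$ and satisfies \eqref{eq:l2}--\eqref{eq:linf}. For any $\epsilon\in(0,1)$, if $m=\Omega\big(\frac{k}{\epsilon^2}\log\frac{\tilde Lnr}{\epsilon}\big)$, then with probability $1-e^{-\Omega(\epsilon^2m)}$,
\begin{equation}\label{eq:main}
\dist(\hat{\bx},\bar{\bx})<\epsilon,\qquad \dist(\bx^{(0)},\bx)<(\epsilon+3c_0)\|\bx\|_2.
\end{equation}
The implied constants depend only on $l,u,c_0,c_1$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For a constant $c\in(0,1)$, take $\epsilon=0.9c$ and $c_0\le c/30$. Then $m=\Omega(k\log(\tilde Lnr))$ samples give, with probability $1-e^{-\Omega(m)}$,
\begin{equation}\label{eq:lgs}
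\dist(\hat{\bx},\bar{\bx})<0.9c,\qquad \dist(\bx^{(0)},\bx)<c\|\bx\|_2,
\end{equation}
which is the conclusion of~\cite[Theorem~2]{lgs}.

\begin{remark}
Condition \eqref{eq:c0} does not involve $\epsilon$. Up to the argument of the logarithm, the noiseless rate of~\cite{gpca} for estimating $\bar{\bx}$ therefore persists when the norm is unknown and the noise has a fixed level, even if the noise is biased.
\end{remark}

The proof in~\cite{lgs} holds $\bm\eta$ fixed when averaging over $\bA$, which is the noise model of Theorem~\ref{thm:main}. The statement there does not mention independence, however. The next theorem, proved in Appendix~\ref{app:adv}, covers the reading in which the noise is chosen after $\bA$ is revealed. It also dispenses with \eqref{eq:linf}.

\begin{theorem}\label{thm:adv}
For any constants $u>l>1$ and $c\in(0,1)$, there is a constant $c_0>0$ with the following property. If $\bar{\bx}\in K$ and $m=\Omega(k\log(\tilde Lnr))$, then with probability $1-e^{-\Omega(m)}$, the bounds \eqref{eq:lgs} hold simultaneously for every $\bm\eta$ satisfying \eqref{eq:l2}.
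\end{theorem}

\section{Sparse Phase Retrieval}

Both proofs apply to any set $K$ of unit vectors containing $\bar{\bx}$. The set enters only through the covering number $N(K,\delta)$ in \eqref{eq:fail}, with $\delta$ of order $\epsilon^2/n$. For the set $\Sigma_s^n$ of $s$-sparse unit vectors, covering each support separately gives $N(\Sigma_s^n,\delta)\le n^s(1+2/\delta)^s$. This yields the following, which contains~\cite[Theorem~3]{lgs}.

\begin{theorem}\label{thm:sparse}
Let $\bx\neq\mathbf 0$ be $s$-sparse, and take $K=\Sigma_s^n$ in \eqref{eq:est}. Then Theorem~\ref{thm:main} holds with $m=\Omega\big(\frac{s}{\epsilon^2}\log\frac n\epsilon\big)$, and Theorem~\ref{thm:adv} holds with $m=\Omega(s\log n)$.
\end{theorem}

\section{Amplitude-Based Loss Minimization for Generative Priors}

We turn to~\cite[Theorem~1]{lgs}, in which $\bx$ and $\bm\eta$ are unrestricted. Let $\bp$ be a point of $\mathrm{Range}(G)$ nearest to $\bx$, and let $\bq\in\mathrm{Range}(G)$ satisfy
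\begin{equation}\label{eq:q}
\big\|\by-|\bA\bq|\big\|_2^2\le\min_{\bw\in\mathrm{Range}(G)}\big\|\by-|\bA\bw|\big\|_2^2+\tau,
\end{equation}
where absolute values act entrywise.

\begin{theorem}\label{thm:amp}
For any $\delta>0$, if $m=\Omega\big(k\log\frac{Lr}{\delta}\big)$, then with probability $1-e^{-\Omega(m)}$,
\[
\dist(\bq,\bx)=O\Big(\|\bp-\bx\|_2+\frac{\|\bm\eta\|_2+\sqrt\tau}{\sqrt m}+\delta\Big).
\]
\end{theorem}

The original proof splits the rows according to signs, and controls all large row submatrices using an order-statistics estimate of Voroninski and Xu~\cite{vx}. In Appendix~\ref{app:amp}, one Gaussian integral replaces both steps.

\section{Conclusion and Future Work}

We have derived the recovery guarantees of~\cite{lgs} by comparing the signal directly with one competitor at a time. The proof explains the two thresholds in \eqref{eq:V}: the lower one makes each retained measurement favor the signal, and the upper one keeps an exponential moment finite. As in~\cite{lgs}, the results concern solutions of non-convex problems, and they do not provide an efficient algorithm. It would be interesting to find an equally short argument for non-Gaussian sensing vectors, where the independence that we use is lost.

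\begin{thebibliography}{99}

\bibitem{lgs} Z.~Liu, S.~Ghosh, and J.~Scarlett, ``Towards sample-optimal compressive phase retrieval with sparse and generative priors,'' in \emph{NeurIPS}, 2021. arXiv:2106.15358.

\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis, ``Compressed sensing using generative models,'' in \emph{ICML}, 2017.

\bibitem{njs} P.~Netrapalli, P.~Jain, and S.~Sanghavi, ``Phase retrieval using alternating minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.

\bibitem{zhang} H.~Zhang, Y.~Zhou, Y.~Liang, and Y.~Chi, ``A nonconvex approach for phase retrieval: Reshaped Wirtinger flow and incremental algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.

\bibitem{cly} J.-F. Cai, J.~Li, and J.~You, ``Provable sample-efficient sparse phase retrieval initialized by truncated power method,'' arXiv:2210.14628, 2022.

\bibitem{gpca} Z.~Liu, J.~Liu, S.~Ghosh, J.~Han, and J.~Scarlett, ``Generative principal component analysis,'' in \emph{ICLR}, 2022. arXiv:2203.09693.

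\bibitem{mpr} Z.~Liu, X.~Wang, and J.~Liu, ``Misspecified phase retrieval with generative priors,'' in \emph{NeurIPS}, 2022. arXiv:2210.05571.

\bibitem{cfl} P.~Chen, A.~Fannjiang, and G.-R. Liu, ``Phase retrieval by linear algebra,'' arXiv:1607.07484, 2016.

\bibitem{luli} Y.~M. Lu and G.~Li, ``Phase transitions of spectral initialization for high-dimensional nonconvex estimation,'' arXiv:1702.06435, 2017.

\bibitem{wainwright} M.~J. Wainwright, ``Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{cg} Y.~Chaabouni and D.~Gamarnik, ``Price of quality: Sufficient conditions for sparse recovery using mixed-quality data,'' arXiv:2605.10713, 2026.

\bibitem{bddw} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

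\bibitem{em} Y.~C. Eldar and S.~Mendelson, ``Phase retrieval: Stability and recovery guarantees,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~36, 2014.

\bibitem{vx} V.~Voroninski and Z.~Xu, ``A strong restricted isometry property, with an application to phaseless compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~40, 2016.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}

\appendix

\section{General Auxiliary Results}\label{app:aux}

\textbf{A Gaussian integral:} For $h\sim\calN(0,1)$ and real $a,\beta,t$ with $2t\beta^2<1$, completing the square gives
\begin{equation}\label{eq:gauss}
\bbE\, e^{t(a+\beta h)^2}=\frac{1}{\sqrt{1-2t\beta^2}}\exp\Big(\frac{ta^2}{1-2t\beta^2}\Big).
\end{equation}
Taking $(a,\beta,t)=(0,1,\frac14)$ and applying Markov's inequality, a chi-squared variable with $d$ degrees of freedom satisfies
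\begin{equation}\label{eq:chi}
\bbP(\chi_d^2>4jd)\le 2^{d/2}e^{-jd}\le e^{-jd/2}\qquad(j\ge1).
\end{equation}

\textbf{Scalar averages:} We use two standard bounds~\cite[Chapter~2]{blm}. By Chernoff's bound, for i.i.d.\ $g_i\sim\calN(0,1)$ and any constant $c_0>0$,
\begin{equation}\label{eq:mean}
\Big|\sqrt{\frac\pi2}\cdot\frac1m\sum_{i=1}^m|g_i|-1\Big|\le c_0
\end{equation}
with probability $1-e^{-\Omega(m)}$. By Hoeffding's inequality, if $m$ independent events each have probability at least $2\rho$, then at least $\rho m$ of them occur with probability at least $1-e^{-2\rho^2m}$.

\textbf{Nets:} By comparing volumes, a maximal $\delta$-separated subset of any $S\subseteq B_2^k(r)$ has at most $(1+2r/\delta)^k$ points. Hence, for any $L$-Lipschitz map $F$ on $S$,
\begin{equation}\label{eq:net}
N(F(S),\delta)\le(1+2Lr/\delta)^k.
\end{equation}

\section{Proof of Theorem~\ref{thm:main} (Spectral Initializations with Generative Priors)}\label{app:main}

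\subsection{Outline of the Proof}

Suppose that $\|\bx\|_2=1$, and condition on $g=\langle\ba_i,\bx\rangle$. For a unit vector $\bw$, we have $\langle\ba_i,\bw\rangle=\alpha g+\beta h$, where $\alpha^2+\beta^2=1$ and $h\sim\calN(0,1)$. The advantage $\langle\ba_i,\bw\rangle^2-g^2$ of $\bw$ over $\bx$ thus has mean $-\beta^2(g^2-1)$. This is negative when $|g|>1$, and the truncation retains only such measurements. We need the exponential form of this observation.

\subsection{A Useful Lemma}

\begin{lemma}\label{lem:key}
Let $b>1$ and $\kappa=\frac{b^2-1}{2b^2+1}\in(0,\frac12)$. Let $\alpha,\beta,g,t$ be real numbers with $\alpha^2+\beta^2=1$ and $0\le t\le\kappa$, and suppose that $t=0$ or $|g|\ge b$. Then, for $h\sim\calN(0,1)$,
\[
\bbE\exp\big(t[(\alpha g+\beta h)^2-g^2]\big)\le\exp(-\kappa\beta^2t).
\]
\end{lemma}

\begin{proof}
We may assume that $|g|\ge b$, so that $(1-2t)g^2\ge(1-2\kappa)b^2=1+\kappa$. Put $v=1-2t\beta^2\in(0,1]$. Then $\alpha^2-v=-\beta^2(1-2t)$ and $\log\frac1v\le\frac1v-1=\frac{2t\beta^2}{v}$. By \eqref{eq:gauss}, the logarithm of the expectation is
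\[
\frac12\log\frac1v+\frac{tg^2(\alpha^2-v)}{v}\le\frac{t\beta^2}{v}\big(1-(1-2t)g^2\big)\le-\kappa\beta^2t.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By scaling and by conditioning on $\bm\eta$, we may assume that $\|\bx\|_2=1$ and that $\bm\eta$ is deterministic. Let $\bg=\bA\bx$, take $b$ from \eqref{eq:c0}, and take $\kappa$ from Lemma~\ref{lem:key}. When $\lambda>0$, the objective $\bw^T\bV\bw$ is a positive multiple of
\begin{equation}\label{eq:Q}
Q(\bw)=\sum_{i=1}^m t_i\langle\ba_i,\bw\rangle^2,\qquad
t_i=\frac{\kappa y_i}{u\lambda}\mathbf 1_{\{l\lambda<y_i<u\lambda\}}\in[0,\kappa].
\end{equation}
The weights $t_i$ are functions of $\bg$ alone.

\medskip
\textbf{Step 1 (The weights):} The interval $J=(l(1+3c_0),u(1-3c_0))$ is nonempty, and each shift $J-\eta_i$ lies in $(0,u+c_1)$, where the density of $|g_i|$ is bounded below. Hence, $\bbP(y_i\in J)\ge2\rho$ for some $\rho>0$ depending only on $l,u,c_0,c_1$. Let $\calE$ be the event that \eqref{eq:mean} holds and at least $\rho m$ of the $y_i$ lie in $J$. This event is determined by $\bg$, and has probability $1-e^{-\Omega(m)}$.

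On $\calE$, we have $|\lambda-1|\le c_0+\sqrt{\pi/2}\,c_0\le3c_0$ by \eqref{eq:l2} and \eqref{eq:mean}. In particular, $\lambda>0$ and $J\subseteq(l\lambda,u\lambda)$. Therefore,
\begin{equation}\label{eq:weights}
\sum_{i=1}^m t_i\ge\frac{\kappa l\rho}{u}\,m,\qquad\text{and}\qquad |g_i|>l\lambda-c_1\ge b\ \text{ whenever } t_i>0.
\end{equation}

\medskip
\textbf{Step 2 (One competitor):} Fix a unit vector $\bw$ with $\dist(\bw,\bx)\ge\epsilon/2$. Write $\bw=\alpha\bx+\beta\bv$ with $\bv$ a unit vector orthogonal to $\bx$, so that
\[
\beta^2=1-\alpha^2\ge1-|\alpha|=\tfrac12\dist(\bw,\bx)^2\ge\epsilon^2/8.
\]
The variables $h_i=\langle\ba_i,\bv\rangle$ are i.i.d.\ $\calN(0,1)$ and independent of $\bg$. Set $\gamma=\kappa^2l\rho\epsilon^2/(16u)$. On $\calE$, Lemma~\ref{lem:key} and \eqref{eq:weights} give
\[
\bbE\big[e^{Q(\bw)-Q(\bx)}\,\big|\,\bg\big]
=\prod_{i=1}^m\bbE\big[e^{t_i[(\alpha g_i+\beta h_i)^2-g_i^2]}\,\big|\,\bg\big]
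\le e^{-\kappa\beta^2\sum_it_i}\le e^{-2\gamma m}.
\]
By Markov's inequality,
\begin{equation}\label{eq:pair}
\bbP\big(\calE\text{ holds and }Q(\bw)\ge Q(\bx)-\gamma m\big)\le e^{-\gamma m}.
\end{equation}

\medskip
\textbf{Step 3 (All competitors):} Let $\delta=\gamma/(4n)\le\epsilon/2$, and let $M$ be a smallest $\delta$-net of $K$. By \eqref{eq:chi} and \eqref{eq:pair}, except with probability
\begin{equation}\label{eq:fail}
\bbP(\calE^c)+e^{-mn/2}+N(K,\delta)\,e^{-\gamma m},
\end{equation}
the event $\calE$ holds, $\sum_i\|\ba_i\|_2^2\le4mn$, and $Q(\bw)<Q(\bx)-\gamma m$ for all $\bw\in M$ with $\dist(\bw,\bx)\ge\epsilon/2$.

In that case, consider any $\bw'\in K$ with $\dist(\bw',\bx)\ge\epsilon$, and choose $\bw\in M$ within distance $\delta$ of it. Then $\dist(\bw,\bx)\ge\epsilon/2$, and
\[
Q(\bw')-Q(\bw)=\sum_{i=1}^m t_i\langle\ba_i,\bw'-\bw\rangle\langle\ba_i,\bw'+\bw\rangle\le2\kappa\delta\sum_{i=1}^m\|\ba_i\|_2^2\le\gamma m.
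\]
Thus $Q(\bw')<Q(\bx)$. Since $Q(\hat{\bx})\ge Q(\bx)$, we conclude that $\dist(\hat{\bx},\bx)<\epsilon$. It follows that $\dist(\lambda\hat{\bx},\bx)<\epsilon+|\lambda-1|\le\epsilon+3c_0$, which gives \eqref{eq:main}.

Finally, \eqref{eq:net} and the assumption on $m$ give $\log N(K,\delta)\le k\log(1+8\tilde Lnr/\gamma)\le\gamma m/2$, so \eqref{eq:fail} is $e^{-\Omega(\epsilon^2m)}$.\footnote{For constant $\epsilon$, our convention on logarithms loses nothing. If $\tilde Lnr\le3$, then $K$ has diameter at most $6/n$. Either this is less than $\epsilon$ and the bound on $\hat{\bx}$ is trivial, or $n\le6/\epsilon$ and $N(K,\delta)$ is bounded by a constant.} \qed

\section{Proof of Theorem~\ref{thm:adv} (Adversarial Noise)}\label{app:adv}

It suffices to prove \eqref{eq:pair} with one exceptional event for all $\bm\eta$, since Step~3 uses nothing else about the weights except $t_i\in[0,\kappa]$. Let $\|\bx\|_2=1$ and $\epsilon=0.9c$, and take $\kappa$ from Lemma~\ref{lem:key} with $b=l$. The weights in \eqref{eq:Q} are $t_i=T(y_i/\lambda)$, where $T(y)=(\kappa y/u)\mathbf 1_{\{l<y<u\}}$. We compare them with $T(|g_i|)$.

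\medskip
\textbf{Choosing the constants:} For independent $g,h\sim\calN(0,1)$, let
\[
R=g^2+h^2,\qquad D=\min\big\{1,\ \big||g|-l\big|,\ \big||g|-u\big|\big\}.
\]
We have $D>0$ almost surely, $\bbE e^{\kappa R}<\infty$, and $\bbE e^{-\kappa\epsilon^2T(|g|)/8}<1$. By dominated convergence, there are constants $\Lambda\ge1$ and $\gamma\in(0,\epsilon]$, depending only on $l,u,c$, such that
\begin{equation}\label{eq:const}
\bbE\, e^{-\kappa\epsilon^2T(|g|)/8}+\bbE\big[e^{\kappa R}\mathbf 1_{\{R>\Lambda D\}}\big]\le e^{-3\gamma}.
\end{equation}
Set $c_0=\min\{c/30,\gamma/(5\Lambda)\}$.

\medskip
\textbf{The weights:} Let $\calE$ now be the event \eqref{eq:mean}. On $\calE$, we have $\sum_i|g_i|\le m$, and $|\lambda-1|\le3c_0\le0.1$ for every $\bm\eta$ satisfying \eqref{eq:l2}. The errors
\[
e_i=\frac{y_i}{\lambda}-|g_i|=\frac{\eta_i+(1-\lambda)|g_i|}{\lambda}
\]
therefore satisfy $\sum_i|e_i|\le5c_0m\le\gamma m/\Lambda$.

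\medskip
\textbf{One competitor:} Take $\bw,\alpha,\beta,h_i$ as in Step~2, and define $R_i,D_i$ from $(g_i,h_i)$ as above. The variable $Z_i=(\alpha g_i+\beta h_i)^2-g_i^2$ satisfies $|Z_i|\le R_i$. Moreover,
\[
|t_i-T(|g_i|)|\le|e_i|/D_i.
\]
Indeed, if $|e_i|<D_i$, then no jump of $T$ is crossed, and the slope of $T$ is at most $1$. Otherwise, the right-hand side is at least $1$. Consequently,
\[
t_iZ_i\le X_i+\Lambda|e_i|,\qquad\text{where}\quad
X_i=\begin{cases}T(|g_i|)Z_i&\text{if }R_i\le\Lambda D_i,\\ \kappa R_i&\text{otherwise.}\end{cases}
\]
The $X_i$ are i.i.d.\ and do not involve $\bm\eta$. Lemma~\ref{lem:key}, applied conditionally on $g_i$, and \eqref{eq:const} give
\[
\bbE\, e^{X_i}\le\bbE\, e^{T(|g_i|)Z_i}+\bbE\big[e^{\kappa R_i}\mathbf 1_{\{R_i>\Lambda D_i\}}\big]\le e^{-3\gamma}.
\]
By Markov's inequality, $\sum_iX_i<-2\gamma m$ except with probability $e^{-\gamma m}$. When this and $\calE$ both hold, we have $Q(\bw)-Q(\bx)=\sum_it_iZ_i<-\gamma m$ for every $\bm\eta$ satisfying \eqref{eq:l2}. Step~3 now gives \eqref{eq:main} for all such $\bm\eta$, and \eqref{eq:lgs} follows because $\epsilon+3c_0\le c$. \qed

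\section{Proof of Theorem~\ref{thm:amp} (Amplitude-Based Loss Minimization)}\label{app:amp}

If $Lr\le3\delta$, then $\|\bq-\bp\|_2\le6\delta$ and the claim is immediate. Otherwise, we may assume that $m\ge12H$, where $H=k\log(2+2Lr/\delta)$. By \eqref{eq:net}, for each $j\ge0$ there is a $2^{-j}\delta$-net $M_j$ of $\mathrm{Range}(G)$ with $\log|M_j|\le(j+1)H$. Let $\bq_j\in M_j$ be a point nearest to $\bq$.

\medskip
\textbf{One competitor:} Fix $\bw$ with $\Delta=\dist(\bw,\bx)>0$, and let
\[
\xi_i=\big||\langle\ba_i,\bw\rangle|-|\langle\ba_i,\bx\rangle|\big|=\min_{\pm}|\langle\ba_i,\bw\pm\bx\rangle|.
\]
By \eqref{eq:gauss},
\[
\bbE\, e^{-200\xi_i^2/\Delta^2}\le\sum_{\pm}\bbE\, e^{-200\langle\ba_i,\bw\pm\bx\rangle^2/\Delta^2}\le\frac{2}{\sqrt{401}}<e^{-2}.
\]
Markov's inequality gives $\bbP(\sum_i\xi_i^2\le m\Delta^2/200)\le e^{-m}$. By a union bound over $M_0$, except with probability $e^{H-m}$,
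\begin{equation}\label{eq:lower}
\frac{\sqrt m}{15}\dist(\bq_0,\bx)\le\big\||\bA\bq_0|-|\bA\bx|\big\|_2.
\end{equation}

\medskip
\textbf{Passing to the net:} For $j\ge1$, there are at most $e^{3jH}\le e^{jm/4}$ pairs $(\bw,\bw')\in M_j\times M_{j-1}$. By \eqref{eq:chi}, except with probability $\sum_{j\ge1}e^{-jm/4}$, every such pair at every level satisfies $\|\bA(\bw-\bw')\|_2\le2\sqrt{jm}\,\|\bw-\bw'\|_2$. Since $\bq_j\to\bq$ and $\|\bq_j-\bq_{j-1}\|_2\le3\cdot2^{-j}\delta$, we obtain
\begin{equation}\label{eq:chain}
\|\bA(\bq-\bq_0)\|_2\le6\sqrt m\,\delta\sum_{j\ge1}\sqrt j\,2^{-j}\le12\sqrt m\,\delta.
\end{equation}

\medskip
\textbf{Combining the bounds:} By \eqref{eq:chi}, we have $\|\bA(\bp-\bx)\|_2\le2\sqrt m\,\|\bp-\bx\|_2$ except with probability $e^{-m/2}$. By \eqref{eq:q}, we have $\big\|\by-|\bA\bq|\big\|_2\le\|\bA(\bp-\bx)\|_2+\|\bm\eta\|_2+\sqrt\tau$. Together with \eqref{eq:lower} and \eqref{eq:chain}, these give
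\begin{align*}
\frac{\sqrt m}{15}\dist(\bq_0,\bx)
&\le\|\bA(\bq_0-\bq)\|_2+\big\||\bA\bq|-\by\big\|_2+\|\bm\eta\|_2\\
&\le12\sqrt m\,\delta+2\sqrt m\,\|\bp-\bx\|_2+2\|\bm\eta\|_2+\sqrt\tau.
\end{align*}
The theorem follows from $\dist(\bq,\bx)\le\dist(\bq_0,\bx)+\delta$. \qed

\end{document}
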